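# Riemannian SAM Learns a Hierarchy from Its Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian sharpness-aware minimization (SAM) improves link prediction with hyperbolic embeddings. Its convergence guarantee, a small gradient norm, is shared by Riemannian SGD and cannot explain this gain. We prove an end-to-end generalization theorem for the basic problem of hyperbolic representation learning. A tree with $N$ vertices is embedded in $\mathbb H^d$ by fitting only the lengths of its edges, with no negative pairs and no penalty. We show that Riemannian SAM, with the ascent step computed on one random edge, converges to the *globally* flattest interpolators. These arrange the edges at every vertex into an orthonormal system or a tight frame. With small gradient noise, convergence holds from every initialization, in polynomial time for balanced trees. Without added noise, it holds from almost every initialization. If all degrees are below $2d$, a sharp threshold, and the edge lengths exceed a constant, the output approximates all tree distances and determines every link and every ancestor relation without error. In contrast, a random interpolator has $\Omega(N)$ false links, and the flattest interpolators for Euclidean sharpness in Poincaré coordinates have $\Omega(N^2)$.

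## 1 Introduction

Hyperbolic space has become a standard home for hierarchical data such as taxonomies and knowledge graphs [1, 2, 3]. The reason is that every tree embeds in it with low distortion. The known guarantees come from explicit constructions, which visit each vertex and spread its edges in well-separated directions [4, 5, 6]. Recent statistical theory also starts from such a constructed embedding [7]. In practice, embeddings are trained, and the optimizer chooses among many embeddings that fit the observed pairs equally well.

Yun and Yang [8] extended SAM [9] to manifolds and found that it improves hyperbolic knowledge graph completion. They proved convergence to a stationary point and left generalization open. Truong et al. [10] bounded the generalization gap on manifolds in terms of sharpness, which leaves open what sharpness an algorithm attains. In Euclidean space, SAM drifts along the minimizers so as to lower the top Hessian eigenvalue with full batches, and the Hessian trace with single samples [11, 12]. Label-noise SGD also lowers the trace [13], and other spectral measures can be penalized by design [14]. For particular Euclidean models, the implicit bias of SAM has been computed [15], flattest minima have been shown to generalize [16], and the limiting trace flow converges globally [17].

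To our knowledge, no earlier result shows that Riemannian SAM reaches a globally flattest minimum, or that it generalizes where Riemannian SGD and Euclidean flatness fail. We prove both. The training set consists of the $N-1$ edges of a tree, and the test set consists of all other pairs. This is an idealized form of learning a transitive closure from its basic edges [3].

The paper makes three contributions.

- We show that flatness performs the geometric step of the explicit constructions. The trace of the Riemannian Hessian is constant on the interpolators, while its squared Frobenius norm is, up to a constant, a sum of frame potentials [18]. Minimizing it spreads the edges at every vertex.
- We prove that the last iterate of the discrete stochastic algorithm approaches the global minimum of this sharpness. The learning-rate exponents are those of the convergence theorem in [8].
- We deduce zero test error when all degrees are below $2d$. We also prove lower bounds for Riemannian SGD, for coordinate sharpness, and for flat space.

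## 2 Preliminaries

### 2.1 Hyperbolic Embeddings of Trees

Let $(V,E)$ be a tree with $N\ge3$ vertices and $m=N-1$ edges. It has degrees $k_v$ with maximum $k_{\max}$, edge lengths $\ell_e$, path metric $d_{\rm tr}$, and diameter $D$ in that metric. Let $\mathbb H^d$ be the Lorentz model of curvature $-1$. An embedding is a point $w=(x_v)_{v\in V}$ of the product manifold $\mathcal M=(\mathbb H^d)^V$, which has dimension $n=dN$.

**Definition 1** (Interpolator). *For $e=\{v,v'\}$, let $d_e(w)=\operatorname{dist}(x_v,x_{v'})$ and $r_e=d_e-\ell_e$. The training loss and the set of **interpolators** are*
$$\mathcal L(w)=\tfrac12\|r(w)\|^2,\qquad \Gamma=\{w:r(w)=0\}.$$

Let $u_{v,e}$ be the unit vector at $x_v$ pointing along $e$. If the endpoints of $e$ coincide, use any two opposite unit vectors, chosen measurably. Put
$$S_v=\sum_{e\ni v}u_{v,e}u_{v,e}^{\mathsf T},\qquad \mu_v=\max\{1,k_v/d\}.$$

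**Definition 2** (Tight vertex). *A vertex $v$ is **tight** if $k_v\le d$ and its vectors $u_{v,e}$ are orthonormal, or if $k_v>d$ and they form a tight frame, that is, $S_v=(k_v/d)I$.*

### 2.2 Riemannian Sharpness

The vector $q_e=\operatorname{grad}d_e$ has components $-u_{v,e}$ and $-u_{v',e}$, so $\|q_e\|^2=2$. Define $J\xi=(\langle q_e,\xi\rangle)_e$ and $G=JJ^*$. Then $\operatorname{grad}\mathcal L=J^*r$, and we use this formula also where endpoints coincide. The matrix $G$ is always invertible (Lemma 1), so $\Gamma$ is a smooth manifold.

On $\Gamma$, the Riemannian Hessian of $\mathcal L$ is $J^*J$, whose nonzero eigenvalues are those of $G$. Its trace is the constant $2m$. We therefore measure sharpness by the next spectral moment,
$$F=\|G\|_F^2=2m+\sum_v\|S_v\|_F^2. \tag{1}$$
The second equality holds because $G_{ee}=2$, while $G_{ef}=\langle u_{v,e},u_{v,f}\rangle$ for distinct edges meeting at $v$, and all other entries vanish.

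The matrix $S_v$ has trace $k_v$ and rank at most $\min\{k_v,d\}$. With $F_*=2m+\sum_vk_v\mu_v$, it follows that
$$F-F_*=\sum_v\ \sum_{i\le\min\{k_v,d\}}\big(\lambda_i(S_v)-\mu_v\big)^2 , \tag{2}$$
where eigenvalues are listed in decreasing order.

Unit tight frames exist for all $k\ge d$ [18], and on a tree the angles at different vertices can be prescribed independently. Hence $\min_\Gamma F=F_*$, and **the flattest interpolators are exactly those whose vertices are all tight**.

**Definition 3** ($\epsilon$-flattest embedding). *An embedding is **$\epsilon$-flattest** if $\|r\|\le\epsilon$ and $F\le F_*+\epsilon$.*

## 3 Sharpness-Aware Minimization on Tree Embeddings

We use the exponential map and parallel transport $\mathcal T$. A descent minibatch is described by weights $\omega\in\mathbb R^E$, with loss $\mathcal L_\omega=\frac12\sum_f\omega_fr_f^2$. We set $\operatorname{sign}0=1$.

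---

**Algorithm 1** Riemannian SAM with a one-edge ascent step

**Input:** $w_{-T}=w_{\rm init}\in\mathcal M$, descent rate $\alpha$, ascent rate $\rho$, noise level $\sigma\in[0,1]$.

**For** $t=-T,\dots,T-1$:

1. Independently draw a uniform edge $e$, weights $\omega$, and a uniform unit vector $\zeta\in\mathrm T_{w_t}\mathcal M$.
2. Set $\rho_t=0$ if $t<0$ (warm-up), and $\rho_t=\rho$ otherwise.
3. Ascend: $w_t^{adv}=\exp_{w_t}\big(\rho_t\operatorname{sign}(r_e)\,q_e/\sqrt2\big)$.
4. Transport: $g_t^{adv}=\mathcal T_{w_t^{adv}}^{w_t}\operatorname{grad}\mathcal L_\omega(w_t^{adv})$.
5. Descend: $w_{t+1}=\exp_{w_t}\big(-\alpha(g_t^{adv}+\sigma\zeta)\big)$.

**Output:** $w_T$.

---

**Remarks on Algorithm 1.** The direction in line 3 is the normalized gradient of one sample. Thus this is the algorithm of [8] with different ascent and descent batches, an option mentioned there, run after a warm-up of Riemannian SGD. It never evaluates an angle, a Hessian, or the distance between non-adjacent vertices.

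**The implicit regularizer.** Near $\Gamma$, the leading part of $g_t^{adv}$ is normal to $\Gamma$. The next term is $\frac{\rho^2}2\sum_f\omega_fG_{ef}\nabla_{q_e}q_f$. Symmetry of Hessians gives $\operatorname{grad}G_{ef}=\nabla_{q_e}q_f+\nabla_{q_f}q_e$, and therefore
$$\frac1{2m}\sum_{e,f}G_{ef}\nabla_{q_e}q_f=\frac1{8m}\operatorname{grad}F. \tag{3}$$
The terms with $f=e$ vanish because $\|q_e\|$ is constant. The drift therefore comes entirely from interactions between different edges.

### 3.1 Illustration: Two Small Trees

For a path with two edges meeting at angle $\theta$, we have $F=8+2\cos^2\theta$. Every angle fits the data, including $\theta=0$, which folds the path onto itself. Flatness selects a right angle.

For a star with three leaves in $\mathbb H^2$, in directions $\theta_1,\theta_2,\theta_3$, equation (2) gives $F-F_*=\frac12\big|\sum_je^{2i\theta_j}\big|^2$. Flatness places the edges on three lines at $60^\circ$ to one another.

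## 4 Convergence Analysis

We work under the following conditions.

**(C-1)** (Geometry) $d\ge2$, and $\ell_e\ge2$ for every edge.

**(C-2)** (Unbiased batches) $0\le\omega_f\le m$ and $\mathbb E\omega_f=1$. This covers every batch size from one to $m$.

**(C-3)** (Learning rates) $\alpha=T^{-1/2}$ and $\rho=T^{-1/6}$.

**Theorem 1** (Global convergence to flattest minima). *There is a universal constant $c$ with the following property. Assume (C-1)–(C-3), let $\sigma,\epsilon\in(0,1]$, and let $w_{\rm init}\in\mathcal M$ be arbitrary. If*
$$T\ge\left(\frac{dN\,e^{D}\,(1+\mathcal L(w_{\rm init}))}{\sigma\epsilon}\right)^{c}, \tag{4}$$
*then $w_T$ is $\epsilon$-flattest with probability at least $1-\epsilon$.*

Added noise is needed only for exceptional initializations and for the explicit bound.

**Theorem 2** (Convergence without added noise). *Assume (C-1)–(C-3) and $\sigma=0$. For almost every $w_{\rm init}\in\mathcal M$, and also for almost every $w_{\rm init}\in\Gamma$, the following holds. For every $\epsilon>0$, the probability that $w_T$ is $\epsilon$-flattest tends to one as $T\to\infty$.*

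**Theoretical implications.** The theorems need no eigengap or alignment assumption, and they allow every degree. They also give a role to the slowly decaying ascent rate of [8]. The drift (3) acts for a total time proportional to $\alpha\rho^2T=T^{1/6}$, which diverges. With the rate $\rho\propto T^{-1/4}$ of [15], this time would stay bounded.

**On the upper bound.** For trees of logarithmic depth and bounded edge lengths, $e^D$ is polynomial in $N$. For deep trees, (4) is exponential. The factor $e^D$ enters because rotating a branch moves its leaves at a speed exponential in their distance from the pivot. We have not optimized $c$.

## 5 Generalization

### 5.1 Hierarchy Completion

Suppose that $k_{\max}<2d$. Define $\theta_*\in(0,\pi/2]$ by $\cos\theta_*=\max\{0,k_{\max}/d-1\}$. For $0<\theta<\theta_*$, put
$$\ell_\theta=1+2\operatorname{arcosh}\frac1{\sin(\theta/4)},\qquad K_\theta=2\log\frac1{\sin(3\theta/8)}.$$
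Neither constant depends on the size or depth of the tree.

**Theorem 3** (Zero test error). *Let $k_{\max}<2d$, let $\ell_e\ge\ell_\theta$ for every edge, and let $\epsilon\le\min\{1/4,(\cos\theta-\cos\theta_*)^2\}$. Every $\epsilon$-flattest embedding, and hence the output in Theorems 1 and 2, has these properties.*

1. *(Distances) If $a$ and $b$ are joined by a path of $j\ge1$ edges, then*
$$-(j-1)K_\theta-j\epsilon\ \le\ \operatorname{dist}(x_a,x_b)-d_{\rm tr}(a,b)\ \le\ j\epsilon .$$
2. *(Hierarchy) For distinct $a,b,v$, the vertex $v$ lies on the path from $a$ to $b$ if and only if $\angle_{x_v}(x_a,x_b)>\theta/2$.*
3. *(Links) If all $\ell_e$ are equal, every non-adjacent pair is farther apart than every adjacent pair.*

*Conversely, if $k_{\max}\ge2d$ and all $\ell_e$ are equal, some flattest interpolator maps two vertices to the same point.*

Taking $a$ to be the root, property 2 decides every ancestor relation. For binary trees in the hyperbolic plane, we may take $\theta=59^\circ$, which gives $\ell_\theta<6$ and $K_\theta<2$.

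**Arbitrary degrees.** Root an unweighted tree and give its edges length $\ell\ge6$. Split each vertex with more than two children into a balanced binary tree with auxiliary edges of length $6$, and train in $\mathbb H^2$. By property 1, original vertices that were $j$ edges apart end at distance between $j(\ell-3)$ and $j(\ell+1+7\lceil\log_2k_{\max}\rceil)$. Thus $\ell=O(\delta^{-1}\log k_{\max})$ gives distortion $1+\delta$, the same order of scale as in Sarkar's construction [4, 5].

### 5.2 Comparison with Baselines

Let all edges have length $\ell$. A *false link* is a non-adjacent pair at distance at most $\ell$.

**Proposition 1** (Baselines). *Fix $d$, $k_{\max}$ and $\ell$, and let $N\to\infty$.*

1. *Draw an interpolator by placing the root according to a density and each child in an independent uniform direction from its parent. With probability tending to one, it has $\Omega(N)$ false links. Riemannian SGD and Riemannian Adam started there never move.*
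2. *Take the ordinary Hessian of $\mathcal L$ in Poincaré coordinates, and any Schatten norm, including the trace, Frobenius and spectral norms. Every interpolator minimizing that norm has $\Omega(N^2)$ false links.*
3. *Every interpolator of the complete binary tree in $\mathbb R^d$ has $\Omega(N^2/\log^dN)$ false links.*

Under the conditions of Theorem 3, start from the random interpolator in part 1 and take $\sigma=0$. By Theorem 2, the ascent step removes all false links with probability tending to one as $T\to\infty$. Part 2 shows that the result depends on measuring sharpness in the Riemannian metric.

## 6 Conclusion

On tree embeddings, Riemannian SAM finds globally flattest minima, and these recover the hierarchy from its edges. Two limitations remain. The proof requires a one-edge ascent step drawn independently of the descent batch, so it does not cover the shared-batch default of [8]. It also uses the independence of angles at different vertices, which fails when the observed graph has cycles.

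## References

[1] M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. NeurIPS, 2017.

[2] M. Nickel and D. Kiela. Learning continuous hierarchies in the Lorentz model of hyperbolic geometry. ICML, 2018.

[3] O. Ganea, G. Bécigneul, and T. Hofmann. Hyperbolic entailment cones for learning hierarchical embeddings. ICML, 2018.

[4] R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. Graph Drawing, 2011.

[5] F. Sala, C. De Sa, A. Gu, and C. Ré. Representation tradeoffs for hyperbolic embeddings. ICML, 2018.

[6] M. van Spengler and P. Mettes. Low-distortion and GPU-compatible tree embeddings in hyperbolic space. ICML, 2025.

[7] D. Rawal and S. Vishwanath. Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047.

[8] J. Yun and E. Yang. Riemannian SAM: Sharpness-aware minimization on Riemannian manifolds. NeurIPS, 2023.

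[9] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[10] T. Truong et al. Sharpness-aware teleportation on Riemannian manifolds. arXiv:2309.17215.

[11] K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[12] P. Bartlett, P. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. JMLR, 2023.

[13] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[14] B. Tahmasebi, A. Soleymani, D. Bahri, S. Jegelka, and P. Jaillet. A universal class of sharpness-aware minimization algorithms. ICML, 2024.

[15] M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[16] L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. Information and Inference, 2024.

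[17] K. Gatmiry, Z. Li, S. Reddi, and S. Jegelka. Simplicity bias via global convergence of sharpness minimization. ICML, 2024.

[18] J. Benedetto and M. Fickus. Finite normalized tight frames. Advances in Computational Mathematics, 2003.

[19] G. Menz and A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. Annals of Probability, 2014.

[20] K. Falconer. Differentiation of the limit mapping in a dynamical system. Journal of the London Mathematical Society, 1983.

[21] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.

# Supplementary Materials

## A Proof of Theorem 1

We first show that every non-optimal critical point of $F|_\Gamma$ is a strict saddle, with explicit constants. We then project the iterates to $\Gamma$, following the general approach of [11, 13], and apply a Lyapunov function that decreases even at saddles.

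Write $g$ and $H$ for the gradient and Hessian of $F|_\Gamma$, and $\Delta$ for the Laplacian of $\Gamma$. Note that $\alpha=\rho^3$ and $T=\rho^{-6}$.

Let $\Lambda=dNe^D(1+\mathcal L(w_{\rm init}))/\epsilon$. The symbols $C$ and $O(\cdot)$ hide factors bounded by a universal power of $\Lambda$, independent of $T$ and $\sigma$. By (4), we may take $\rho$ smaller than any fixed power of $\sigma/\Lambda$. Lemmas 1–6 also hold for $\sigma=0$ and large $T$.

### A.1 The Landscape

**Lemma 1** (Conditioning). *At every embedding, $N^{-2}I\preceq G\preceq2k_{\max}I$.*

*Proof.* Absolute row sums give the upper bound. For the lower bound, root the tree and let $\xi=J^*z$. If $e$ is the parent edge of $v$, then $|z_e|\le\|\xi_v\|+\sum_f|z_f|$, where $f$ ranges over the child edges of $v$. By induction, $|z_e|$ is at most the sum of $\|\xi_{v'}\|$ over the subtree rooted at $v$, and so at most $\sqrt N\|\xi\|$. Hence $\|z\|\le N\|\xi\|$. $\square$

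The next lemma is a quantitative form of the argument of Benedetto and Fickus [18].

**Lemma 2** (Frame potential). *On $(\mathbb S^{d-1})^k$, let $S=\sum_iu_iu_i^{\mathsf T}$, $f=\|S\|_F^2$ and $\mu=\max\{1,k/d\}$. Let $0<\eta\le1$. If $\lambda_1(S)\ge\mu+\eta$ and $\|\operatorname{grad}f\|\le\eta^2/(8kd)$, then some tangent vector $\xi$ with $\|\xi\|\le1$ satisfies $\operatorname{Hess}f(\xi,\xi)\le-\eta$.*

*Proof.* With $s_i=u_i^{\mathsf T}Su_i$, differentiation along great circles gives $\operatorname{grad}_if=4(S-s_iI)u_i$ and
$$\operatorname{Hess}f(\xi,\xi)=2\Big\|\sum_i(\xi_iu_i^{\mathsf T}+u_i\xi_i^{\mathsf T})\Big\|_F^2+4\sum_i\big(\xi_i^{\mathsf T}S\xi_i-s_i\|\xi_i\|^2\big).$$

The interval $(\mu+\eta/2,\mu+\eta)$ contains fewer than $d$ eigenvalues. It therefore contains a number $s$ at distance at least $\eta/(4d)$ from the spectrum. Let $Q$ be the spectral projection above $s$, with rank $p\ge1$. Put $\mathcal I=\{i:s_i\ge s\}$ and $\beta=\eta/(8k)$.

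The gradient bound gives $\|(I-Q)u_i\|\le\beta$ for $i\in\mathcal I$, and $\|Qu_i\|\le\beta$ otherwise. Thus
$$p(1+\eta/2)\le\operatorname{tr}(QS)\le|\mathcal I|+k\beta^2,$$
which forces $|\mathcal I|>p$. Choose a unit vector $(a_i)$ supported on $\mathcal I$ with $\sum_i a_iQu_i=0$. Then $\|\sum_ia_iu_i\|\le\sqrt k\beta$.

Let $\nu$ be a unit eigenvector for the least eigenvalue $\lambda\le\mu$. Put $b_i=\langle\nu,u_i\rangle$ and $\xi_i=a_i(\nu-b_iu_i)$. Since $|b_i|\le\beta$ on $\mathcal I$, the Frobenius norm above is at most $4\sqrt k\beta$. Also,
$$\xi_i^{\mathsf T}S\xi_i-s_i\|\xi_i\|^2=a_i^2(\lambda-s_i)(1-2b_i^2).$$
Hence $\operatorname{Hess}f(\xi,\xi)\le32k\beta^2-2\eta(1-2\beta^2)\le-\eta$. $\square$

**Lemma 3** (Strict saddles). *Let $0<\eta\le1$ and $\gamma=\eta^2/(8dN^2e^{2D})$. At each point of $\Gamma$ with $F-F_*\ge2m\eta$, either $\|g\|>\gamma$ or $\lambda_{\min}(H)\le-\gamma$.*

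*Proof.* We have $\|S_v\|_F^2\le k_v\lambda_1(S_v)$ and $\sum_v k_v=2m$. So some vertex $v$ has $\lambda_1(S_v)\ge\mu_v+\eta$.

Given a tangent vector $\xi$ to its tuple of edge directions, rotate the whole $i$-th branch about $x_v$ with generator $\xi_iu_i^{\mathsf T}-u_i\xi_i^{\mathsf T}$. This gives a curve in $\Gamma$. The directions at $v$ follow great circles, and all angles at other vertices stay fixed. By (1), $F$ changes exactly as $f=\|S_v\|_F^2$ does.

Each embedded point has speed at most $e^D\|\xi\|$ and acceleration at most $e^{2D}\|\xi\|^2$. With $B=Ne^{2D}$, the squared speed and the acceleration of the curve are therefore at most $B\|\xi\|^2$.

If $\|g\|\le\gamma$, then $\|\operatorname{grad}f\|\le B\gamma$, so Lemma 2 applies. The velocity $X$ of the resulting curve satisfies $\langle X,HX\rangle\le-\eta+B\gamma\le-\eta/2$ and $\|X\|^2\le B$. Thus $\lambda_{\min}(H)\le-\eta/(2B)\le-\gamma$. $\square$

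### A.2 The Dynamics

**Smoothness.** On $\{\|r\|\le1\}$, all edge lengths lie in $[1,D+1]$. There, the identity $\cosh d_e=-\langle x_v,x_{v'}\rangle_{\mathbb L}$ shows that covariant derivatives of $d_e$ of each fixed order are $O(1)$. By Lemma 1, the same holds for $G^{-1}$, $F$, and $P=I-J^*G^{-1}J$. On $\Gamma$, the operator $P$ is the tangent projection and $P\nabla$ is the connection. So the intrinsic derivatives of $F|_\Gamma$ are also $O(1)$.

On all of $\mathcal M$, the function $d_e$ is geodesically convex with subgradient $q_e$, and $d_e^2$ is smooth with Hessian $O(1+d_e)$. Expanding $r_e^2=d_e^2-2\ell_ed_e+\ell_e^2$ gives
$$\mathcal L(\exp_ws)\le\mathcal L(w)+\langle J^*r,s\rangle+C\|s\|^2 \tag{5}$$
whenever $\|s\|\le1$ and $\mathcal L(w)\le\mathcal L(w_{\rm init})+1$. This remains true when endpoints coincide.

Write $s_t=-\alpha(g_t^{adv}+\sigma\zeta)$ and $r_t=r(w_t)$. Let $\mathbb E_t$ denote expectation given the past.

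**Lemma 4** (Confinement). *There is $C_*=O(1)$ with the following property. Let $\tau$ be the first time at which either $\mathcal L(w_t)>\mathcal L(w_{\rm init})+1$, or $t\ge0$ and $\|r_t\|>C_*\rho$. Then $\mathbb P(\tau\le T)\le\rho$.*

*Proof.* For $t<\tau$, we have $s_t=O(\alpha)$ and $\mathbb E_ts_t=-\alpha J^*r_t+O(\alpha\rho)$. The error term is absent during the warm-up. These constants do not depend on $C_*$, provided $C_*\rho\le1/2$. By (5) and Lemma 1,
$$\mathbb E_t\mathcal L(w_{t+1})\le(1-\alpha/N^2)\mathcal L(w_t)+C\alpha\rho^2.$$
Since $r$ is Lipschitz, also $|\mathcal L(w_{t+1})-\mathcal L(w_t)|\le C\alpha(\|r_t\|+\alpha)$.

Put $Y_t=\rho^{-5/2}\mathcal L(w_t)$. Its increment has absolute value at most $1$, conditional mean at most $-\alpha Y_t/N^2+C\alpha\rho^{-1/2}$, and square at most $C\alpha\rho^{1/2}(Y_t+1)$. Use $e^x\le1+x+x^2$ for $|x|\le1$. For $y=C_1\rho^{-1/2}$ with a suitable $1\le C_1=O(1)$, we get
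$$\mathbb E_te^{Y_{t+1}}\le e^{Y_t}\Big(1-\alpha-\frac{\alpha(Y_t-y)}{2N^2}\Big)\le(1-\alpha)e^{Y_t}+\alpha ye^y.$$
Consequently,
$$\mathbb E\big[e^{Y_t}\mathbf 1_{\tau\ge t}\big]\le(1-\alpha)^{t+T}e^{Y_{-T}}+ye^y.$$
For $t\ge0$, the first term on the right is at most $1$, because $\alpha T=\rho^{-3}\ge Y_{-T}$.

Set $C_*=\sqrt{6C_1}$. The event $\tau=t$ requires either $Y_t>Y_{-T}+\rho^{-5/2}$, or $t\ge0$ and $Y_t>3y$. By Markov's inequality it has probability at most $4e^{-y}$. Summing over $2T=2\rho^{-6}$ steps proves the claim. $\square$

For $0\le t<\tau$, put $\varsigma_e=\operatorname{sign}r_e(w_t)$. Taylor expansion at $w_t$ gives
$$r_f(w_t^{adv})=r_f+\frac{\rho\varsigma_e}{\sqrt2}G_{ef}+O(\rho^2),\qquad \mathcal Tq_f(w_t^{adv})=q_f+\frac{\rho\varsigma_e}{\sqrt2}\nabla_{q_e}q_f+O(\rho^2).$$
Multiplying these expansions yields
$$g_t^{adv}=\sum_f\omega_f\,r_f(w_t^{adv})\,q_f+\frac{\rho^2}2\sum_f\omega_fG_{ef}\nabla_{q_e}q_f+O(\rho\|r_t\|+\rho^3). \tag{6}$$
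The second sum dominates the error only when $\|r_t\|\ll\rho$. The next lemma shows that the normalized ascent step enforces this on average.

**Lemma 5** (Small residuals). *We have*
$$\frac1T\,\mathbb E\sum_{0\le t<\tau\wedge T}\|r_t\|^2\le C\rho^4.$$

*Proof.* Let $z_t=G(w_t)^{-1}r_t$. By (6),
$$\mathbb E_ts_t=-\alpha J^*\Big(r_t+\frac{\rho}{\sqrt2m}G\varsigma\Big)+O(\alpha\rho^2)=O(\alpha\rho).$$
Expanding $G^{-1}r$ along the step gives $z_{t+1}-z_t=O(\alpha)$ and
$$\mathbb E_t(z_{t+1}-z_t)=-\alpha\Big(r_t+\frac{\rho}{\sqrt2m}G\varsigma\Big)+O(\alpha\rho^2).$$
Here $\langle z_t,r_t\rangle\ge0$ and $\langle z_t,G\varsigma\rangle=\|r_t\|_1\ge\|z_t\|/N^2$. The Hessian of $\|z\|^3$ has norm at most $6\|z\|$, so
$$\mathbb E_t\|z_{t+1}\|^3-\|z_t\|^3\le-\frac{\alpha\rho}{C}\|z_t\|^2+C\alpha^2\|z_t\|+C\alpha^3 .$$
By Young's inequality, the right side is at most $-\alpha\rho\|z_t\|^2/C+C\alpha^3/\rho$ with a larger $C$.

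Sum over $0\le t<\tau\wedge T$, using $z_0=O(\rho)$ on $\{\tau>0\}$. The expected average of $\|z_t\|^2$ is at most $C\alpha^2/\rho^2+C\rho^2/(\alpha T)=O(\rho^4)$. Lemma 1 transfers this bound to $r_t$. $\square$

**Projection to the interpolators.** For $\|r(w)\|\le1/C$, start at $w$ and follow the vector field $-J^*G^{-1}b$ for unit time, with $b=r(w)$ held fixed. The residual changes at the constant rate $-b$, so the endpoint $\Pi(w)$ lies in $\Gamma$, at distance $O(\|r(w)\|)$ from $w$.

For large enough $C$, this field has Lipschitz constant at most one. Grönwall's inequality then bounds the first three derivatives of $\Pi$ by $O(1)$. On $\Gamma$, we have $\Pi=\mathrm{id}$ and $D\Pi=P$. Put
$$\bar w_t=\Pi(w_t),\qquad h=\frac{\alpha\rho^2}{8m},\qquad\Theta=\frac{\alpha^2\sigma^2}{2nh}=\frac{4m}n\sigma^2\rho,\qquad \beta_t=\frac{\|r_t\|}\rho+\rho .$$
Then $hT=1/(8m\rho)$, and Lemma 5 gives
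$$\mathbb E\sum_{0\le t<\tau\wedge T}\beta_t^2\le CT\rho^2. \tag{7}$$

**Lemma 6** (Descent inequality). *Let $\varphi:\Gamma\to\mathbb R$ have derivatives of orders one to three bounded by $B$. For $0\le t<\tau$, with derivatives evaluated at $\bar w_t$,*
$$\mathbb E_t\varphi(\bar w_{t+1})-\varphi(\bar w_t)\le h\Big(-\langle\operatorname{grad}\varphi,g\rangle+\Theta\Delta\varphi+C\beta_t\|\operatorname{grad}\varphi\|+CB\rho^2\Big).$$

*Proof.* Up to parallel transport, $D\Pi(w_t)=P(\bar w_t)+O(\|r_t\|)$. In particular, $D\Pi(w_t)q_f=O(\|r_t\|)$. The coefficients in the first sum of (6) are $O(\rho)$, so $D\Pi(w_t)$ maps that sum to $O(\rho\|r_t\|)$.

Let $y_t=D\Pi(w_t)s_t$. From (3), (6) and $\mathbb E\zeta\zeta^{\mathsf T}=I/n$, we obtain
$$y_t=-\alpha\sigma D\Pi(w_t)\zeta+O(h),\qquad \mathbb E_ty_t=-hg+O(h\beta_t),\qquad \tfrac12\mathbb E_ty_ty_t^{\mathsf T}=h\Theta I+O(h\rho^2). \tag{8}$$
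Taylor expansion of $\varphi\circ\Pi$ along the step gives
$$\varphi(\bar w_{t+1})-\varphi(\bar w_t)=\langle\operatorname{grad}\varphi,y_t\rangle+\tfrac12\operatorname{Hess}\varphi(y_t,y_t)+O(\alpha^2\|\operatorname{grad}\varphi\|+B\alpha^3).$$
Take expectations and use $\alpha^2=8mh\rho$. $\square$

### A.3 Escaping Saddles

Menz and Schlichting [19] modify a potential near its saddles to make its Laplacian negative there. We use a global formula with the same purpose. It allows non-isolated critical points, and its constants are polynomial.

**Lemma 7** (Lyapunov function). *For $0<\kappa\le1$, let $A=\kappa^{-2}\big(\sqrt{H^2+\kappa^2I}-H\big)\succ0$. There are a function $W$ on $\Gamma$ and a number $C_\kappa$, bounded by a universal power of $\Lambda/\kappa$, such that*
$$|W-F|\le1+\|g\|,\qquad\|\operatorname{grad}W\|\le C_\kappa\|g\|,\qquad\langle\operatorname{grad}W,g\rangle\ge\tfrac14\|g\|^2,$$
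$$\Delta W\le\operatorname{tr}H-\operatorname{tr}(HAH)+C_\kappa\|g\|.$$
*The first three derivatives of $W$ are bounded by $C_\kappa$.*

*Proof.* On matrices bounded below by $\kappa^2I$, derivatives of the square root of each fixed order are polynomial in $1/\kappa$. So there is $K\ge1$, polynomial in $\Lambda/\kappa$, that bounds $A$, $A^{-1}$ and the first three derivatives of $A$. Moreover, $HA\preceq I/2$, since its eigenvalues have the form $\lambda/(\sqrt{\lambda^2+\kappa^2}+\lambda)$. Define
$$\delta=\tfrac12K^{-3/2},\qquad\psi=\langle g,Ag\rangle,\qquad W=F-\delta\sqrt{\delta^2+\psi},\qquad\chi=\frac\delta{\sqrt{\delta^2+\psi}}\in(0,1].$$
The bounds on $|W-F|$ and on the derivatives of $W$ follow directly.

We have $\operatorname{grad}\psi=2HAg+R$ with $\|R\|\le K\|g\|^2$. Hence
$$\operatorname{grad}W=g-\chi HAg-\tfrac12\chi R.$$
Since $\chi\|g\|\le\delta\sqrt K$, the last term has norm at most $\|g\|/4$. This proves both gradient estimates. Finally,
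$$\Delta W=\operatorname{tr}H-\frac\chi2\Delta\psi+\frac{\delta\|\operatorname{grad}\psi\|^2}{4(\delta^2+\psi)^{3/2}}.$$
Each of $1-\chi$, $|\Delta\psi-2\operatorname{tr}(HAH)|$ and $\|\operatorname{grad}\psi\|^2$ is at most $C_\kappa\|g\|$. Enlarging $C_\kappa$ gives the Laplacian estimate. $\square$

*Proof of Theorem 1.* Let $X_t=F(\bar w_{t\wedge\tau})-F_*$ on $\{\tau>0\}$, and let $X_t=0$ otherwise. Then $0\le X_t\le C$. Apply Lemma 6 to $F$, and use Young's inequality, (7), and $h\Theta=\sigma^2/(2nT)$. For every $0\le t_1\le T$, this gives
$$\mathbb EX_T\le\mathbb EX_{t_1}+C\sigma^2\frac{T-t_1}T+C\rho. \tag{9}$$
It therefore suffices to find a late time at which $\mathbb EX_t$ is small.

Apply Lemma 6 to $W$. By Lemma 7, the bound $\Theta\le2\rho$, and Young's inequality,
$$\mathbb E_tW(\bar w_{t+1})-W(\bar w_t)\le h\Big(-\tfrac18\|g\|^2-\Theta\operatorname{tr}(HAH)+C\rho+C_\kappa\beta_t^2\Big),$$
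after enlarging $C_\kappa$. We have $|W|\le C$ independently of $\kappa$. Sum over $t$, divide by $hT$, and use (7). Once $\rho\le1/C_\kappa$, we obtain
$$\frac1T\,\mathbb E\sum_{0\le t<\tau\wedge T}\Big(\tfrac18\|g\|^2+\Theta\operatorname{tr}(HAH)\Big)(\bar w_t)\le C\rho, \tag{10}$$
where $C$ does not depend on $\kappa$.

Fix $\eta\in(0,1]$ and take $\gamma$ from Lemma 3. If $\lambda_{\min}(H)\le-\gamma$, then $\operatorname{tr}(HAH)\ge2\gamma^3/\kappa^2$. Lemma 3 and (10) now give
$$\frac1T\sum_{t=0}^{T-1}\mathbb P\big(t<\tau,\ X_t\ge2m\eta\big)\le\frac{C\rho}{\gamma^2}+\frac{C\kappa^2}{\sigma^2\gamma^3}.$$
Choose $\kappa$, and then $\rho\le\eta$, so that the right side is at most $\eta$. With Lemma 4, the average of $\mathbb EX_t$ is at most $C\eta$.

Some $t_1$ among the last $\lceil\sqrt\eta\,T\rceil$ indices therefore has $\mathbb EX_{t_1}\le C\sqrt\eta$. By (9), $\mathbb EX_T\le C\sqrt\eta$, with $C$ independent of $\eta$. Take $\eta$ so that this is at most $\epsilon^2/4$. The successive choices of $\eta$, $\kappa$ and $\rho$ each require only a fixed power of $\sigma/\Lambda$, so (4) permits them.

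By Markov's inequality and Lemma 4, with probability at least $1-\epsilon$ we have $\tau>T$ and $X_T\le\epsilon/2$. On this event, both $\|r_T\|$ and $|F(w_T)-F(\bar w_T)|$ are $O(\rho)$, hence at most $\epsilon/2$. Thus $w_T$ is $\epsilon$-flattest. $\square$

## B Proof of Theorem 2

We use two published facts.

- If a smooth flow has a manifold of equilibria that is exponentially attracting in the normal directions, its limit map is $C^1$ near that manifold [20].
- For a $C^1$ local diffeomorphism of a manifold, the points converging to a fixed point whose differential has an eigenvalue of modulus greater than one form a null set [21, Theorem 2].

**Step 1: The flow of $F$.** The function $F|_\Gamma$ is real analytic. It is invariant under the isometries of $\mathbb H^d$, which act on $\Gamma$ with compact quotient. The Łojasiewicz gradient inequality therefore holds uniformly near each level set. So every trajectory of $-g$ has finite length and converges to a critical point.

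By Lemma 3, $H$ has a negative eigenvalue at each critical point with $F>F_*$. At such a point, the time-one map has differential $e^{-H}$. By the second fact, $F$ tends to $F_*$ along every trajectory that starts outside a null set $\mathcal N\subset\Gamma$.

**Step 2: The flow of $\mathcal L$.** Let $Z$ be the set where two adjacent vertices coincide. It is a finite union of submanifolds of codimension $d$. Consider gradient trajectories of $\mathcal L$ that start in a compact set disjoint from $Z$, over a bounded time interval. Their speeds are bounded. By (5), the Laplacian of $\mathcal L$ is bounded above off $Z$, so the Jacobian of the flow is bounded below.

A trajectory that hits $Z$ spends time at least a constant times $\delta$ in the $\delta$-neighborhood of $Z$. That neighborhood has local volume $O(\delta^d)$. Integrating over time shows that the corresponding initial points have volume $O(\delta^{d-1})$. Since $d\ge2$ and $\delta$ is arbitrary, they form a null set.

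Along every other trajectory, Lemma 1 gives exponential decay of $\mathcal L$, and hence convergence to a point $\Phi(w_{\rm init})\in\Gamma$. By the first fact, $\Phi$ is $C^1$ near $\Gamma$. It is a submersion there because $\Phi|_\Gamma=\mathrm{id}$. Composing with the flow shows that it is a submersion on its whole domain. Hence $\Phi(w_{\rm init})\notin\mathcal N$ for almost every $w_{\rm init}\in\mathcal M$, and also for almost every $w_{\rm init}\in\Gamma$. Fix such a point.

**Step 3: The warm-up.** On bounded intervals of flow time, the warm-up is an Euler scheme with step $\alpha\to0$ and bounded, mean-zero gradient errors. By Doob's and Grönwall's inequalities, it converges in probability to the trajectory of Step 2.

Since $\sigma=0$, we have $s_t=O(\alpha\|r_t\|)$ during the warm-up. Before $\tau$, inequality (5) gives $\mathbb E_t\mathcal L(w_{t+1})\le(1-\alpha/N^2)\mathcal L(w_t)$. The expected length of the remaining warm-up path, stopped at $\tau$, is therefore $O(\|r_t\|)$. Together with Lemma 4, this shows that $\bar w_0\to\Phi(w_{\rm init})$ in probability.

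**Step 4: The SAM phase.** Fix $\eta>0$. Choose $S$ so that the flow of $-g$ from $\Phi(w_{\rm init})$ has $F-F_*<\eta$ at time $S$. In Lorentz coordinates on a compact neighborhood of this trajectory, (8) gives
$$\bar w_{t+1}=\bar w_t-hg(\bar w_t)+M_t+O(h\beta_t),$$
where $M_t=O(h)$ is a martingale difference.

Over $t_1=\lfloor S/h\rfloor$ steps, the stopped martingale has variance $O(Sh)$. By (7) and Cauchy–Schwarz, the other errors have expected sum $O(\sqrt{S\rho})$. Doob's and Grönwall's inequalities, with Lemma 4, yield $\limsup_T\mathbb EX_{t_1}\le\eta$.

Since $hT\to\infty$, we have $t_1\le T$ for large $T$. Inequality (9) with $\sigma=0$ gives $\limsup_T\mathbb EX_T\le\eta$. As $\eta$ is arbitrary, the last paragraph of Appendix A completes the proof. $\square$

## C Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* For two edges at $v$, equation (2) gives
$$1+|\langle u_{v,e},u_{v,f}\rangle|\le\lambda_1(S_v)\le\mu_v+\sqrt\epsilon\le1+\cos\theta.$$
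Thus adjacent edges meet at angle at least $\theta$. Every edge also satisfies $\cosh(d_e/2)\ge1/\sin(\theta/4)$. We now use the nested half-space argument that underlies [4].

For adjacent $v,v'$, let $\mathcal H_{vv'}$ be the set of points at least as close to $x_{v'}$ as to $x_v$. A ray from $x_v$ at angle $\phi$ to the edge reaches $\mathcal H_{vv'}$ only if $\cos\phi>\tanh(d_e/2)$. This implies $\phi<\theta/4$.

For a path $v,v',v''$, the sets $\mathcal H_{v'v}$ and $\mathcal H_{v'v''}$ are therefore disjoint, so $\mathcal H_{v'v''}\subset\mathcal H_{vv'}$. By induction, the whole branch at $v$ through $v'$ lies in $\mathcal H_{vv'}$. It is thus seen from $x_v$ within angle less than $\theta/4$ of its first edge. Two vertices in one branch subtend an angle below $\theta/2$, and two in different branches subtend an angle above $\theta/2$. This proves property 2.

Consider a hyperbolic triangle with sides $p,q$ enclosing an angle $\phi$, and third side $s$. The law of cosines reads
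$$\cosh s=\sin^2(\phi/2)\cosh(p+q)+\cos^2(\phi/2)\cosh(p-q).$$
Hence $\sinh(s/2)\ge\sin(\phi/2)\sinh((p+q)/2)$. Since $\operatorname{arsinh}(\lambda x)\ge\operatorname{arsinh}x+\log\lambda$ for $x\ge0$ and $0<\lambda\le1$, we get
$$s\ge p+q-2\log\frac1{\sin(\phi/2)}.$$
When a tree path is extended by one edge, the angle between that edge and the geodesic back to the start of the path exceeds $3\theta/4$. The distance between the endpoints therefore grows by at least $d_e-K_\theta$. Induction gives the lower bound in property 1, and the triangle inequality gives the upper bound. Property 3 follows because $\ell_\theta>K_\theta+3\epsilon$.

For the converse, take a vertex with $k_v\ge2d$. Give it an orthonormal basis together with a unit tight frame of $k_v-d$ vectors, rotated so that the two share a vector. Their union is a tight frame. Make all other vertices tight. The resulting interpolator is flattest, and two neighbors of $v$ coincide. $\square$

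*Proof of Proposition 1.*

(1) There are $\Omega(N)$ internal vertices other than the root. At each, consider the angle between the parent edge and one chosen child edge. These angles are independent. Each has a fixed positive probability of being small enough to create a false link, and the resulting pairs are distinct. The law of large numbers gives the count. All sample gradients vanish on $\Gamma$, so neither optimizer moves.

(2) Let $c_v=2/(1-\|x_v\|^2)$ be the conformal factor at the Poincaré coordinate $x_v$. On $\Gamma$, the nonzero spectrum of the coordinate Hessian is that of the Gram matrix of the coordinate gradients of the $d_e$. This matrix has diagonal entries $c_v^2+c_{v'}^2$. Its Schatten $p$-norm is at least the $\ell_p$ norm of its diagonal, and hence at least the $\ell_p$ norm of $(c_v^2)_v$.

For comparison, map the two color classes of the tree to two opposite points at distance $\ell/2$ from the origin. This interpolator has every $c_v$ equal to $c_0=1+\cosh(\ell/2)$. By Lemma 1, its norm is at most $2k_{\max}c_0^2N^{1/p}$.

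At any minimizer, at least $N/2$ vertices therefore satisfy $c_v^2\le4k_{\max}c_0^2$. They lie in a hyperbolic ball whose radius does not depend on $N$. Partition this ball into a bounded number of sets of diameter at most $\ell$. By Cauchy–Schwarz, $\Omega(N^2)$ pairs share a set, and only $N-1$ pairs are edges.

(3) All vertices lie within $\ell\log_2N$ of the root. Partition this Euclidean ball into $O(\log^dN)$ sets of diameter at most $\ell$, and count pairs as in (2). $\square$
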